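# Extending the mapping of a monotone variational inequality beyond the feasible region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing Newton methods built on Robinson's normal equation use the mapping $F$ of a variational inequality only on the feasible region $X$, whereas many other methods need $F$ to be monotone on all of $\Re^n$. We ask when the latter requirement can be met by extending $F$. For a closed convex set $X\subseteq\Re^n$ we prove that a monotone Lipschitz mapping on $X$ has a monotone Lipschitz extension to $\Re^n$ if and only if, for some constant $K$,

$$\big\|F(y)+F(y')-2F\big(\tfrac{y+y'}{2}\big)\big\|^2\le K\,(F(y)-F(y'))^T(y-y')\quad\text{for all } y,y'\in X.$$

We give similar three-point criteria for every concave modulus of continuity and, when $X$ is compact, for plain continuity. The modulus appearing in the criterion is enlarged by a factor $O(\sqrt n\log^2 n)$, and a factor of order $\log n$ cannot be avoided. As applications, we determine which Karush-Kuhn-Tucker mappings with Lipschitz data on a bounded box can be extended, and we show that a monotone Lipschitz mapping on a ball always has a monotone extension with Hölder exponent $1/2$. This exponent is best possible for $n\ge2$.

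**Key words.** variational inequalities – monotone mapping – extension theorem – smoothing approximation – normal equation

## 1. Introduction

Let $X$ be a nonempty closed convex subset of $\Re^n$ and let $F:X\to\Re^n$ be continuous. The variational inequality (VI) asks for a point $y^*\in X$ with

$$(y-y^*)^TF(y^*)\ge0\quad\text{for all } y\in X.\tag{1}$$

With $\Pi_X$ denoting the Euclidean projection onto $X$, problem (1) can be written either as $y-\Pi_X(y-F(y))=0$ or as Robinson's normal equation $F(\Pi_X(x))+x-\Pi_X(x)=0$ [17]. If $X$ is a box $\{y\mid a\le y\le b\}$, the projection can be replaced by its Gabriel-Moré smoothing [8],

$$p_i(u,x):=\int_{-\infty}^{\infty}\mathrm{mid}(a_i,b_i,x_i-u_is)\rho(s)\,ds,\qquad u\in\Re^n_{++},\tag{2}$$

where $\rho$ is a density with finite absolute mean. The two equations then lead to

$$V(u,y):=y-p(u,y-F(y)),\qquad G(u,x):=F(p(u,x))+x-p(u,x).\tag{3}$$

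Qi, Sun and Zhou [15] based their smoothing Newton method on $G$, which evaluates $F$ only on $X$. Their reason was that $F$ may be undefined, or may fail to be monotone, outside $X$. The normal equation has since been smoothed over general cones as well [6]. In contrast, methods based on $V$, such as that of Chen, Qi and Sun [5], make their assumptions on the whole space. So do some first-order methods, e.g., [11].

The values of $F$ outside $X$ play no role in (1), so we are free to redefine them. This raises a question: *can a mapping which is monotone on $X$ be extended to a monotone mapping on $\Re^n$ without losing its regularity?* If this were always possible, working inside $X$ would be only a convenience.

We show that it is not always possible, and we determine when it is, for regularity ranging from continuity to Lipschitz continuity. For $y,y'\in X$ let

$$D(y,y'):=(F(y)-F(y'))^T(y-y'),\qquad \delta(y,y'):=\frac{F(y)+F(y')}2-F\Big(\frac{y+y'}2\Big).\tag{4}$$

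Monotonicity means that $D\ge0$. We prove that a monotone mapping which is Hölder continuous on $X$ with exponent $\alpha\in(0,1]$ has a monotone extension with the same exponent if and only if, for some constant $K$,

$$\|\delta(y,y')\|^{1+1/\alpha}\le K\,D(y,y')\quad\text{for all } y,y'\in X.\tag{5}$$

For compact $X$, a continuous monotone mapping has a continuous monotone extension if and only if

$$D(y,y')=0\ \Longrightarrow\ \delta(y,y')=0.\tag{6}$$

Both statements follow from one theorem on general moduli of continuity.

The extension of monotone mappings has a long history. The theorems of Minty [12] and of Debrunner and Flor [7], and the explicit construction of Bauschke and Wang [3], provide maximal monotone extensions, which may be set-valued. Kirszbraun's theorem [10] provides a monotone Lipschitz extension when $F$ is cocoercive, in particular when $F$ is Lipschitz and strongly monotone. For convex functions, Azagra and Mudarra [2] characterized the existence of extensions whose gradients have a given modulus of continuity; see also [1]. Their results concern gradient mappings only. For general monotone mappings, Ryu, Taylor, Bergeling and Giselsson [19] gave monotone Lipschitz data at three points of the plane which no monotone Lipschitz mapping interpolates. The necessity of (5) and (6) is also essentially known: it follows from the transportation formula of Burachik, Sagastizábal and Svaiter [4], and for $\alpha=1$ from an estimate of Monteiro and Svaiter [13]. Our main contribution is the converse. To our knowledge, no necessary and sufficient condition of this kind was available for mappings which are not gradients.

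The sections are arranged as follows. Sect. 2 contains preliminary estimates. In Sect. 3 we construct a monotone extension which may be discontinuous outside $X$. In Sect. 4 we smooth it, treating the smoothing parameter as an additional variable, as was done for a different purpose in [15]. The extension theorems are proved in Sect. 5. They are applied to boxes in Sect. 6 and to curved regions in Sect. 7. Conclusions are drawn in Sect. 8.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, $d(x):=\|x-\Pi_X(x)\|$, and $\mathbb E$ denotes expectation. The letter $c$ stands for an absolute constant, which may change from line to line. When (4) is applied to another mapping $f$, we write $D_f$ and $\delta_f$. An extension is defined on $\Re^n$ unless another domain is named.

## 2. Some preliminaries

From now on $F$ is monotone on $X$. A *modulus* is a continuous, concave and nondecreasing function $\omega:\Re_+\to\Re_+$ which vanishes at $0$ and nowhere else. We say that $F$ *has modulus* $\omega$ if $\|F(y)-F(y')\|\le\omega(\|y-y'\|)$ on its domain. Define

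$$\theta_\omega(\varepsilon):=\inf_{t>0}\{\omega(t)+\varepsilon/t\},\qquad\varepsilon\ge0.$$

This function is concave and nondecreasing, and $\theta_\omega(0)=0$. For every $r\ge1$,

$$\omega(rt)\le r\,\omega(t),\qquad \theta_\omega(r\varepsilon)\le\sqrt r\,\theta_\omega(\varepsilon),\qquad r\,\theta_\omega(\varepsilon)\le\theta_{r^2\omega}(\varepsilon).\tag{7}$$

The first inequality comes from concavity. The other two follow from it on replacing $t$ by $\sqrt r\,t$ and by $rt$, respectively. If $\omega(t)=Lt^\alpha$ with $0<\alpha\le1$, then

$$\theta_\omega(\varepsilon)=c_\alpha(L\varepsilon^\alpha)^{1/(1+\alpha)},\tag{8}$$

where $c_\alpha>0$ depends only on $\alpha$, and $c_1=2$.

A *mixture* is a finite family of points $y^i\in X$ with weights $\lambda_i>0$ summing to one. With it we associate

$$\bar y:=\sum_i\lambda_iy^i,\qquad \bar F:=\sum_i\lambda_iF(y^i),\qquad \varepsilon:=\sum_i\lambda_iF(y^i)^T(y^i-\bar y).$$

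For all $x,s\in\Re^n$, expanding the products gives

$$\sum_i\lambda_i(F(y^i)-s)^T(y^i-x)=\varepsilon+(\bar F-s)^T(\bar y-x),\tag{9}$$

and therefore

$$\varepsilon=\sum_i\lambda_iD(y^i,\bar y)=\frac12\sum_{i,j}\lambda_i\lambda_jD(y^i,y^j)\ge0.\tag{10}$$

For two points $y,y'$ with equal weights, $\bar F-F(\bar y)=\delta(y,y')$ and $\varepsilon=D(y,y')/4$.

The next lemma is the argument of [4, 13] in the form that we need.

**Lemma 1.** *Let $\tilde F$ be a monotone extension of $F$ to a set $Y\supseteq X$. For every mixture,*

$$h^T\big(\bar F-\tilde F(\bar y+h)\big)\le\varepsilon\quad\text{whenever } \bar y+h\in Y.\tag{11}$$

*In particular, the following hold.*

*(i) If $\tilde F$ has modulus $\omega$ and $Y$ contains the closed ball of radius $t>0$ about $\bar y$, then $\|\bar F-F(\bar y)\|\le\omega(t)+\varepsilon/t$.*

*(ii) If $\tilde F$ is continuous, $\bar y\in\operatorname{int}Y$ and $\varepsilon=0$, then $\bar F=F(\bar y)$.*

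*Proof.* For $x=\bar y+h$ and $s=\tilde F(x)$ the left side of (9) is nonnegative, which gives (11). Now take $h$ of length $t$ in the direction of $\bar F-F(\bar y)$. This proves (i), and letting $t\downarrow0$ proves (ii). □

Because $X$ is convex, a bound for midpoints yields a bound for all mixtures. The proof of the following lemma is deferred to Appendix A.

**Lemma 2.** *Suppose that $F$ is continuous and that*

$$\|\delta(y,y')\|\le\theta_\omega(D(y,y'))\quad\text{for all } y,y'\in X.\tag{12}$$

*Then every mixture satisfies $\|\bar F-F(\bar y)\|\le104\log_2(n+1)\,\theta_\omega(\varepsilon)$.*

*Example 1.* Let

$$X=[-1,1]\times[0,1],\qquad F(y)=(2y_1y_2,\ 1-y_1^2).$$

Then $F'(y)+F'(y)^T=\operatorname{diag}(4y_2,0)$, so $F$ is monotone on the half-plane $y_2\ge0$. For the points $(\pm h,0)$ we have $D=0$ and $\delta=(0,-h^2)$. By Lemma 1(ii), $F$ has no continuous monotone extension to any neighbourhood of $X$.

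## 3. An extension with controlled growth

In this section and the next we work under the following assumption.

**Assumption 1.** *The set $X$ is compact, $F$ has modulus $\omega$, and every mixture satisfies*

$$\|\bar F-F(\bar y)\|\le\theta_\omega(\varepsilon).\tag{13}$$

The construction below is modelled on the kernel average of Bauschke and Wang [3]. What matters here is the estimate (14), whose proof uses both (13) and the convexity of $X$.

**Proposition 1.** *Under Assumption 1 there is a Borel measurable monotone mapping $T:\Re^n\to\Re^n$ such that*

$$\|T(x)-F(\Pi_X(x))\|\le72\,\omega(d(x))\quad\text{for all } x\in\Re^n.\tag{14}$$

*In particular, $T=F$ on $X$.*

*Proof.* Let $A(w):=27\,\omega(\|w\|)w/\|w\|$ for $w\ne0$, and let $A(0):=0$. This is the gradient of a convex function, and it is continuous and monotone. Let

$$Z:=\operatorname{conv}\{(y,F(y),y^TF(y))\mid y\in X\}\subset\Re^{2n+1}.$$

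The set $Z$ is compact. Each of its points is a triple $(\bar y,\bar F,\tau)$ coming from a mixture, with $\tau=\varepsilon+\bar y^T\bar F$.

Given $x\in\Re^n$, we look for $(\bar y,\bar F,\tau)\in Z$ such that, with $w:=x-\bar y$,

$$\tau'-\tau-(\bar F+2A(w))^T(\bar y'-\bar y)-(\bar y+2w)^T(\bar F'-\bar F)\ge0\tag{15}$$

for all $(\bar y',\bar F',\tau')\in Z$. This is a VI with a continuous mapping on a compact convex set, so it has a solution [9]. The solution mapping has a closed graph and nonempty compact values, so a solution can be selected as a Borel function of $x$. Define

$$T(x):=\bar F+A(w).$$

Take two points $x$, and let $\Delta$ denote the difference between the corresponding quantities. Testing each instance of (15) with the solution of the other and adding, we get

$$\Delta\bar F^T\Delta\bar y+\Delta A^T\Delta\bar y+\Delta w^T\Delta\bar F\ge0.$$

Hence

$$\Delta T^T\Delta x=(\Delta\bar F+\Delta A)^T(\Delta\bar y+\Delta w)\ge\Delta A^T\Delta w\ge0,$$

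and $T$ is monotone.

To prove (14), test (15) with $(y,F(y),y^TF(y))$. This gives

$$(y-\bar y-2w)^T(F(y)-\bar F)\ge\varepsilon+2A(w)^T(y-\bar y)\quad\text{for all } y\in X.\tag{16}$$

First take $y=\bar y$, which belongs to $X$ by convexity. Then

$$\varepsilon\le2\|w\|\,\|\bar F-F(\bar y)\|.$$

If $w=0$, then $x=\bar y\in X$ and $\varepsilon=0$, so (13) gives $T(x)=F(x)$. Suppose that $w\neq0$. Choosing $t=4\|w\|$ in the definition of $\theta_\omega$, we obtain from (13) that

$$\|\bar F-F(\bar y)\|\le\omega(4\|w\|)+\tfrac12\|\bar F-F(\bar y)\|.$$

Thus $\|\bar F-F(\bar y)\|\le8\,\omega(\|w\|)$.

Next take $y=\Pi_X(x)$. Since $\Pi_X$ is nonexpansive, $\|y-\bar y\|\le\|w\|$, and so

$$\|F(y)-\bar F\|\le9\,\omega(\|w\|).\tag{17}$$

The left side of (16) is therefore at most $27\|w\|\,\omega(\|w\|)$. Since $y-\bar y=w-(x-y)$, the right side is at least $54\,\omega(\|w\|)(\|w\|-d(x))$. It follows that $\|w\|\le2d(x)$. Together with (17), this gives

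$$\|T(x)-F(y)\|\le36\,\omega(\|w\|)\le72\,\omega(d(x)).$$

□

## 4. Smoothing with a variable parameter

The mapping $T$ may jump outside $X$. Convolution with a fixed kernel would remove the jumps and preserve monotonicity, but it would change $F$ on $X$. Following Whitney's idea [20], we smooth at the scale $d(x)$ instead. A correction term is then used to retain monotonicity.

Let $\xi$ be a Gaussian random vector in $\Re^n$ with mean zero and covariance $I/n$, so that $\mathbb E\|\xi\|^2=1$ and $\mathbb E\|\xi\|^4\le3$. For $(\mu,x)\in\Re_+\times\Re^n$ define

$$S(\mu,x):=\mathbb E\,T(x+\mu\xi),\qquad \sigma(\mu,x):=\mathbb E\,\xi^TT(x+\mu\xi).$$

These expectations exist because, by (14), $T$ grows at most linearly. Let $e(x):=(x-\Pi_X(x))/d(x)$ for $x\notin X$, and let $e(x):=0$ for $x\in X$. Our extension is

$$\tilde F(x):=S(d(x),x)+\sigma(d(x),x)\,e(x).\tag{18}$$

Clearly $\tilde F=F$ on $X$.

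**Proposition 2.** *Under Assumption 1 the mapping $\tilde F$ is monotone on $\Re^n$.*

*Proof.* Let $x^1,x^2\in\Re^n$, and write $d_i,e_i,S_i,\sigma_i$ for the quantities in (18) at $x^i$. By the monotonicity of $T$,

$$\big(T(x^1+d_1\xi)-T(x^2+d_2\xi)\big)^T\big(x^1-x^2+(d_1-d_2)\xi\big)\ge0.$$

Taking expectations gives

$$(S_1-S_2)^T(x^1-x^2)+(\sigma_1-\sigma_2)(d_1-d_2)\ge0.\tag{19}$$

Moreover, since $\mathbb E\,\xi=0$,

$$\sigma(\mu,x)=\mathbb E\,\xi^T(T(x+\mu\xi)-T(x))\ge0.$$

The function $d$ is convex and $e(x)$ is a subgradient of $d$ at $x$. Thus

$$e_1^T(x^1-x^2)\ge d_1-d_2\ge e_2^T(x^1-x^2).$$

As $\sigma_1,\sigma_2\ge0$, it follows that

$$(\sigma_1e_1-\sigma_2e_2)^T(x^1-x^2)\ge(\sigma_1-\sigma_2)(d_1-d_2).$$

Combining this with (19) proves the assertion. □

**Proposition 3.** *Under Assumption 1 the mapping $\tilde F$ has modulus $c\sqrt n\,\omega$.*

*Proof.* Fix $x^1\notin X$, and put $r:=d(x^1)$ and $T_0:=T-F(\Pi_X(x^1))$. By (14), for every $z\in\Re^n$,

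$$\|T_0(z)\|\le72\,\omega(d(z))+\omega(\|z-x^1\|)\le73\,\omega(r+\|z-x^1\|).$$

Hence, on the convex set

$$Q:=\{(\mu,x)\mid|\mu-r|\le r/2,\ \|x-x^1\|\le r/2\},$$

we have

$$\|T_0(x+\mu\xi)\|\le110\,\omega(r)(1+\|\xi\|).\tag{20}$$

Replacing $T$ by $T_0$ changes $S$ by a constant and does not change $\sigma$. Thus (20) gives

$$\sigma(r,x^1)\le c\,\omega(r),\qquad\|\tilde F(x^1)-F(\Pi_X(x^1))\|\le c\,\omega(r).\tag{21}$$

For $\mu>0$ we may differentiate $S$ and $\sigma$ by differentiating the Gaussian density of $x+\mu\xi$. In a direction $(\eta,h)\in\Re\times\Re^n$ their derivatives are, respectively,

$$\frac1\mu\mathbb E\big[\kappa\,T_0(x+\mu\xi)\big]\quad\text{and}\quad\frac1\mu\mathbb E\big[(\kappa\xi-h-\eta\xi)^TT_0(x+\mu\xi)\big],$$

where $\kappa:=n\big(\xi^Th+\eta(\|\xi\|^2-1)\big)$. We have $\mathbb E\kappa^2=n\|h\|^2+2n\eta^2$. By (20) and the Cauchy-Schwarz inequality, $S$ and $\sigma$ are therefore Lipschitz on $Q$ with constant $c\sqrt n\,\omega(r)/r$.

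Now let $x^2$ satisfy $d(x^2)\le r$, and put $t:=\|x^1-x^2\|$. We distinguish two cases.

(i) $t\le r/2$. Then $(d(x^2),x^2)\in Q$. Since $I-\Pi_X$ is nonexpansive, $\|e(x^1)-e(x^2)\|\le2t/r$. From (18), (21) and (7),

$$\|\tilde F(x^1)-\tilde F(x^2)\|\le c\sqrt n\,\omega(r)\,t/r\le c\sqrt n\,\omega(t).$$

(ii) $t>r/2$. The second estimate in (21) is trivial on $X$, so it applies at both points. Hence

$$\|\tilde F(x^1)-\tilde F(x^2)\|\le c\,\omega(r)+\omega(t)\le c\,\omega(t).$$

By symmetry this covers every pair with at least one point outside $X$. For pairs in $X$ the assertion is part of Assumption 1. □

## 5. Extension theorems

**Theorem 1.** *Let $X\subseteq\Re^n$ be nonempty, closed and convex, let $F:X\to\Re^n$ be monotone, and let $\omega$ be a modulus.*

*(i) If $F$ has a monotone extension with modulus $\omega$, then $F$ has modulus $\omega$, (13) holds for every mixture, and (12) holds.*

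*(ii) If $F$ has modulus $\omega$ and (13) holds for every mixture, then $F$ has a monotone extension with modulus $c\sqrt n\,\omega$.*

*(iii) If $F$ has modulus $\omega$ and satisfies the three-point condition (12), then $F$ has a monotone extension with modulus $c\sqrt n\log^2(n+1)\,\omega$.*

*Proof.* (i) This follows from Lemma 1(i) with $Y=\Re^n$.

(ii) For compact $X$ this is the content of Propositions 2 and 3. In general, fix $y^0\in X$ and extend the restriction of $F$ to $\{y\in X\mid\|y-y^0\|\le k\}$ for $k=1,2,\dots$. These extensions have the common modulus $c\sqrt n\,\omega$ and agree at $y^0$. By the Arzelà-Ascoli theorem a subsequence converges locally uniformly. The limit is monotone, has the same modulus and equals $F$ on $X$.

(iii) Let $r:=104\log_2(n+1)$. By Lemma 2 and (7), the hypotheses of (ii) hold with $r^2\omega$ in place of $\omega$. □

Theorem 1 and (8) immediately give the following result. Its case $\alpha=1$ is the Lipschitz criterion.

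**Corollary 1.** *Let $X$ be nonempty, closed and convex, and let $F$ be monotone and $\alpha$-Hölder continuous on $X$, where $0<\alpha\le1$. Then $F$ has a monotone $\alpha$-Hölder extension if and only if (5) holds for some $K$.*

**Corollary 2.** *Let $X$ be nonempty, compact and convex, and let $F$ be continuous and monotone on $X$. The following are equivalent:*

*(i) $F$ has a continuous monotone extension to $\Re^n$;*

*(ii) $F$ has a continuous monotone extension to a neighbourhood of $X$;*

*(iii) the implication (6) holds for all $y,y'\in X$.*

*Proof.* Obviously (i) implies (ii), and (ii) implies (iii) by Lemma 1(ii). Assume (iii). For $t>0$ let $\omega_0(t)$ be the larger of

$$\max_{\|y-y'\|\le t}\|F(y)-F(y')\|\qquad\text{and}\qquad\max_{y,y'\in X}\{\|\delta(y,y')\|-D(y,y')/t\}.$$

The function $\omega_0$ is bounded and nondecreasing. It also tends to zero as $t\downarrow0$. Indeed, otherwise there would be a sequence of pairs along which $D\to0$ while $\|\delta\|$ stays away from zero, and an accumulation point would violate (6). Hence $\omega_0$ is dominated by a modulus $\omega$, for instance its least concave majorant plus $t$. Then $F$ has modulus $\omega$ and satisfies (12), so Theorem 1(iii) gives (i). □

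The factor in Theorem 1(iii) has to grow with the dimension. We show this with a variant of Ribe's entropy function [16].

**Proposition 4.** *Let $n=m+1$ with $m\ge5$, and let $\omega(t)=t$. There are a compact convex set $X\subset\Re^n$ and a monotone mapping $F$ on $X$, having modulus $\omega$ and satisfying (12), such that every monotone extension of $F$ has Lipschitz constant at least*

$$\frac{\ln^2(m/4)}{4\ln(m+1)}.$$

*Proof.* On the unit simplex $\Sigma\subset\Re^m$ let

$$g(v):=\sum_i(v_i+1/m)\ln(v_i+1/m).$$

For $R>0$ put

$$X:=R\Sigma\times\{0\},\qquad F(Rv,0):=(\nabla g(v)/R,\ g(v)).$$

At corresponding points $D=D_{\nabla g}\ge\|v-v'\|^2/2$, and $\delta=(\delta_{\nabla g}/R,\ \delta_g)$. By convexity, $0\le\delta_g\le D/4$. Also $\delta_g\le2\ln2$, because

$$s\ln s+t\ln t-(s+t)\ln\frac{s+t}2\le(s+t)\ln2\quad\text{for } s,t>0.$$

Hence $\delta_g^2\le D$. Since $\nabla g$ is Lipschitz on $\Sigma$, for large $R$ the mapping $F$ is nonexpansive and $\|\delta\|^2\le2D$. By (8), this implies (12).

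Now take the mixture of the $m$ vertices with equal weights. At a vertex $g\ge-\ln m$, and at the barycentre $g=2\ln(2/m)$. So $\|\bar F-F(\bar y)\|\ge\ln(m/4)$. For distinct vertices $D=2\ln(m+1)$, so $\varepsilon\le\ln(m+1)$ by (10). By Theorem 1(i) and (8), a monotone extension with Lipschitz constant $L$ must satisfy $\|\bar F-F(\bar y)\|^2\le4L\varepsilon$. The assertion follows. □

## 6. Box constrained problems

A VI with convex constraints $g_i(v)\le0$ is commonly brought to box constrained form through its Karush-Kuhn-Tucker (KKT) system. The resulting mapping is

$$F(v,z):=\Big(f(v)+\sum_{i=1}^mz_i\nabla g_i(v),\ -g(v)\Big),\tag{22}$$

where $f$ is the original mapping, $g=(g_1,\dots,g_m)$, and $z\ge0$ is the vector of multipliers.

**Theorem 2.** *Let $f:\Re^k\to\Re^k$ be monotone and Lipschitz, and let $g_1,\dots,g_m:\Re^k\to\Re$ be convex with Lipschitz gradients. Let $X=B\times[0,\bar z]^m$, where $B\subset\Re^k$ is a compact box and $0<\bar z<\infty$. Then the mapping (22) is monotone and Lipschitz on $X$, and the following hold.*

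*(i) It has a continuous monotone extension if and only if each $g_i$ is affine on every segment $[v,v']\subseteq B$ with $D_f(v,v')=0$.*

*(ii) For $0<\alpha\le1$, it has a monotone $\alpha$-Hölder extension if and only if $\|\delta_g\|^{1+1/\alpha}\le KD_f$ on $B\times B$ for some $K$.*

*Proof.* Lipschitz continuity is clear. Let

$$\beta_i(v',v):=g_i(v')-g_i(v)-\nabla g_i(v)^T(v'-v)\ge0.$$

For two points $(v,z)$ and $(v',z')$ of $X$,

$$D=D_f(v,v')+\sum_i\big[z_i\beta_i(v',v)+z_i'\beta_i(v,v')\big]\ge D_f(v,v')\ge0.\tag{23}$$

With $\bar v:=(v+v')/2$, we have $\delta=(\delta^1,-\delta_g)$, where

$$\delta^1=\delta_f+\frac12\sum_i\big[z_i(\nabla g_i(v)-\nabla g_i(\bar v))+z_i'(\nabla g_i(v')-\nabla g_i(\bar v))\big].$$

Let $L>0$ be a Lipschitz constant for $f$ and all $\nabla g_i$. Lemma 1(i), applied to $f$ on $\Re^k$, gives $\|\delta_f\|^2\le LD_f$. By the standard inequality for convex functions with Lipschitz gradient [14, Theorem 2.1.5] and the convexity of $\beta_i(\cdot,v)$,

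$$\|\nabla g_i(v)-\nabla g_i(\bar v)\|^2\le2L\beta_i(\bar v,v)\le L\beta_i(v',v).$$

The same holds with $v$ and $v'$ interchanged. Since the multipliers are bounded, (23) now shows that $\|\delta^1\|^2\le K_0D$ for some $K_0$. As $\delta^1$ is bounded and $1+1/\alpha\ge2$, the block $\delta^1$ always satisfies (5) and (6).

Only $\delta_g$ remains. It does not depend on $z$ and $z'$, while by (23) the least value of $D$ over $z$ and $z'$ is $D_f$, attained at $z=z'=0$. Finally, a convex function is affine on a segment exactly when its value at the midpoint is the average of its values at the ends. Both assertions now follow from Corollaries 1 and 2. □

*Remark 1.* (i) For a convex program with a linear objective, $f$ is constant and $D_f=0$. If one constraint is not affine on $B$, the KKT mapping has no continuous monotone extension. The same is then true on every larger region, such as $\Re^k\times\Re^m_+$. Example 1 is of this type.

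(ii) Consider minimizing $v^{2j}$ subject to $v^2\le1$, with an integer $j\ge2$ and $B=[-1,1]$. The derivative of the objective can be continued outside $B$ by constants, so Theorem 2 applies. On segments of length $2h$ we have $\delta_g=h^2$, and the least value of $D_f$ is a positive multiple of $h^{2j}$. Thus the best Hölder exponent of a monotone extension is exactly $1/(j-1)$.

We now return to the two smoothed mappings in (3). In Example 1, no continuously differentiable continuation of $F$, monotone or not, gives $V$ the nonsingularity that $G$ has.

**Proposition 5.** *Let $X$ and $F$ be as in Example 1, and suppose that the density in (2) is positive everywhere.*

*(i) The matrix $\partial G(u,x)/\partial x$ is nonsingular for all $(u,x)\in\Re^2_{++}\times\Re^2$.*

*(ii) Let $\tilde F$ be any continuously differentiable extension of $F$ to a neighbourhood of $X$, and define $V$ with $\tilde F$. Let $U$ be any neighbourhood of the solution $y^*=0$ of (1). Then, for all sufficiently small $u\in\Re^2_{++}$, the matrix $\partial V(u,y)/\partial y$ is singular at some $y\in U$.*

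*Proof.* The Jacobian of $p(u,\cdot)$ at $x$ is the diagonal matrix $C$ with entries

$$C_{ii}=\int_{(x_i-b_i)/u_i}^{(x_i-a_i)/u_i}\rho(s)\,ds\in(0,1).$$

(i) This is a case of [15, Theorem 1]. Indeed, $\partial G/\partial x=(F'(p)+C^{-1}-I)C$, and the first factor is positive definite.

(ii) We may assume that $U$ is a disc about $0$ on which $y-\tilde F(y)\in(-1,1)\times(-\infty,0)$. For each $y\in U$, the matrix $C$ at $y-\tilde F(y)$ tends to $\operatorname{diag}(1,0)$ as $u\to0$. Hence

$$\det\frac{\partial V(u,y)}{\partial y}=\det\big(I-C+C\tilde F'(y)\big)\longrightarrow\frac{\partial\tilde F_1(y)}{\partial y_1}.$$

The limit is positive at $(0,t)$ for small $t>0$. On the other hand, for a fixed small $h>0$,

$$\tilde F_1(h,-t)-\tilde F_1(-h,-t)=-4ht+o(t)\quad\text{as } t\downarrow0.$$

By the mean value theorem the limit is negative at some point of $U$. For small $u$ the determinant thus takes both signs on $U$, and so it vanishes somewhere in $U$. □

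## 7. Curved feasible regions

In this section $n\ge2$ and $X$ is compact and convex with nonempty interior. We call $X$ *strongly convex* if there is $\gamma>0$ such that, for all $y,y'\in X$, the ball of radius $\gamma\|y-y'\|^2$ about $(y+y')/2$ lies in $X$. Balls and ellipsoids have this property. We say that $F$ is *of order* $1$ if it is Lipschitz on $X$, and *of order* $s\in(1,2]$ if its Jacobian is $(s-1)$-Hölder continuous on $X$.

**Theorem 3.** *(i) Every continuous monotone mapping on $X$ has a continuous monotone extension if and only if the boundary of $X$ contains no segment.*

*(ii) If $X$ is strongly convex, then every monotone mapping of order $s\in[1,2]$ on $X$ has a monotone extension with Hölder exponent $s/2$.*

*Proof.* (i) If the boundary contains no segment, the midpoint of any two distinct points of $X$ is an interior point. Lemma 1(ii) with $Y=X$ gives (6), and Corollary 2 applies. Otherwise, choose orthonormal coordinates in which $X\subseteq\{y_2\ge0\}$ and $X$ contains a segment of the $y_1$-axis centred at the origin. The mapping of Example 1, completed by zero components, violates (6).

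(ii) Let $\alpha:=s/2$. For $L$ large enough, $F$ has modulus $Lt^\alpha$ and $\|\delta(y,y')\|\le L\gamma^\alpha\|y-y'\|^s$ on $X$. If $\delta\ne0$, define $t$ by $Lt^\alpha=\|\delta\|/2$. Then $t\le\gamma\|y-y'\|^2$, so Lemma 1(i) with $Y=X$ gives

$$\|\delta\|\le\|\delta\|/2+D/(4t).$$

This is (5) with $K=(2L)^{1/\alpha}/2$, and Corollary 1 applies. □

The loss of half of the order cannot be avoided on any region.

**Theorem 4.** *For every $X$ as above and every $s\in[1,2]$ there is a monotone mapping $F^s$ of order $s$ on $X$ with the following properties.*

*(i) No monotone extension of $F^s$ has a Hölder exponent $\alpha\in(s/2,1]$.*

*(ii) The mapping $F^2$ is quadratic and has no differentiable monotone extension to a neighbourhood of $X$.*

*(iii) For $0<\nu\le1$, the mapping $F^1+\nu I$ is strongly monotone with constant $\nu$ and has Lipschitz constant at most $c$. Each of its monotone extensions has Lipschitz constant at least $1/(4\nu)$.*

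*Proof.* Take an interior point of $X$ and a nearest boundary point, at distance $R$. Choose orthonormal coordinates in which the boundary point is the origin and the interior point is $Re^2$, where $e^i$ is the $i$th unit vector. Then $X\subseteq\{y_2\ge0\}$, and $X$ contains the ball of radius $R$ about $Re^2$. In particular,

$$y^\pm:=\pm he^1+(h^2/R)e^2\in X\quad\text{for } 0<h\le R.$$

With $r:=(y_1^2+y_2^2)^{1/2}$, let $\Phi:=y_2r^s-2y_2^{s+1}$. On $y_2\ge0$ this function is convex in $y_1$. It is concave in $y_2$, since for $y_2>0$

$$\frac{\partial^2\Phi}{\partial y_2^2}=3sy_2r^{s-2}+s(s-2)y_2^3r^{s-4}-2s(s+1)y_2^{s-1}\le-sy_2^{s-1}.$$

The mapping $(\partial\Phi/\partial y_1,-\partial\Phi/\partial y_2)$ associated with a convex-concave function is monotone [18]. Hence

$$F^s(y):=\big(sy_1y_2r^{s-2},\ -r^s-sy_2^2r^{s-2}+2(s+1)y_2^s,\ 0,\dots,0\big)$$

is monotone on $X$, where $F^s(y):=0$ if $r=0$. Apart from the term $y_2^s$, its components are functions of $(y_1,y_2)$ which are homogeneous of degree $s$ and smooth away from the origin. So $F^s$ is of order $s$, and $F^1$ has an absolute Lipschitz constant. As $h\downarrow0$,

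$$D(y^+,y^-)=\frac{4s}Rh^{s+2}(1+o(1)),\qquad \delta(y^+,y^-)=-h^s(1+o(1))\,e^2.\tag{24}$$

(i) By (24), inequality (5) requires $s(1+1/\alpha)\ge s+2$, that is, $\alpha\le s/2$.

(ii) A differentiable extension $\tilde F$ satisfies $\tilde F(0)=0$ and $\tilde F'(0)=0$, because $F^2(y)=O(\|y\|^2)$ on the inscribed ball. If $\tilde F$ were monotone, we could apply (11) to $y^+$ and $y^-$ with equal weights and with the displacement $-(3h^2/R)e^2$. This would give $3h^4/R+o(h^4)\le2h^4/R$, which is false for small $h$.

(iii) Adding $\nu I$ leaves $\delta$ unchanged and adds $4\nu h^2$ to $D$. By Lemma 1(i), a monotone extension with Lipschitz constant $L$ satisfies $\|\delta\|^2\le LD$. Letting $h\downarrow0$ in (24) gives $L\ge1/(4\nu)$. □

*Remark 2.* If $F$ is $L$-Lipschitz and strongly monotone with constant $\nu$, then $I-2\nu F/L^2$ is nonexpansive. Kirszbraun's theorem [10] therefore gives a monotone extension with Lipschitz constant $L^2/\nu$. Theorem 4(iii) shows that this bound is optimal up to an absolute factor, on every region considered in this section.

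## 8. Conclusions

We have characterized the monotone mappings on a closed convex set which can be extended monotonically with a prescribed modulus of continuity, up to a factor depending on the dimension. The criterion involves only the two ends and the midpoint of each segment. It shows that the reason given in [15] for preferring the normal equation cannot be removed by redefining $F$ outside $X$. The obstruction already appears for KKT mappings of convex programs with a linear objective and a curved constraint.

Some questions remain open. We have not characterized the existence of continuously differentiable monotone extensions. Theorems 3(ii) and 4(ii) show that this is a strictly stronger requirement than (5) with $\alpha=1$, even for a quadratic mapping on a disc. The best factor in Theorem 1(iii) lies between the orders $\log n$ and $\sqrt n\log^2n$, and we do not know whether the factor $\sqrt n$ in Theorem 1(ii) is needed at all. Finally, the convexity of $X$ is used in Lemma 2 and in Propositions 1–3, so our results do not cover interpolation on finite sets.

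## Appendix A

*Proof of Lemma 2.* Write $\theta:=\theta_\omega$. The quantities $\bar y$, $\bar F$ and $\varepsilon$ are determined by a convex combination of the points $(y^i,F(y^i),(y^i)^TF(y^i))\in\Re^{2n+1}$. By Carathéodory's theorem we may therefore assume that the mixture has $m\le2n+2$ points. After translations we may also assume that $\bar y=0$ and $F(0)=0$. Put $N(y):=D(y,0)=y^TF(y)$, so that $\varepsilon=\sum_i\lambda_iN(y^i)$.

(i) *An estimate along rays.* Let $y\in X$. The function $t\mapsto y^TF(ty)$ is nondecreasing on $[0,1]$, with values $0$ and $N(y)$ at the ends. Hence

$$D(ty,t'y)\le|t-t'|\,N(y)\quad\text{for } t,t'\in[0,1].\tag{A.1}$$

Let $\varphi(t):=\|F(ty)-tF(y)\|$. If $t\le1/2$, then $t$ is the midpoint of $0$ and $t':=2t$. If $t>1/2$, then $t$ is the midpoint of $t':=2t-1$ and $1$. In both cases $t'\le2t$, and (12) and (A.1) give

$$\varphi(t)\le\tfrac12\varphi(t')+\theta(2tN(y)).$$

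Since $\varphi$ is bounded, iterating this inequality and using (7) yields

$$\|F(ty)-tF(y)\|\le\sum_{j\ge0}2^{-j}\theta(2^{j+1}tN(y))\le5\,\theta(tN(y)).\tag{A.2}$$

(ii) *Reduction to equal weights.* Let $q=2^\ell$ satisfy $2m\le q<4m$. Put $k_i:=\lceil m\lambda_i\rceil$ and $t_i:=m\lambda_i/k_i\in(0,1]$, and note that $\sum_ik_i\le2m$. Form a list $z^1,\dots,z^q\in X$ consisting of $k_i$ copies of $t_iy^i$ for each $i$, completed by zeros. Then $\sum_jz^j=0$ and, by (A.1),

$$\varepsilon_0:=\frac1q\sum_jN(z^j)\le\frac1q\sum_ik_it_iN(y^i)=\frac mq\,\varepsilon\le\varepsilon.$$

Apply (A.2) with $y=y^i$ and $t=t_i/2$, and average. By the concavity of $\theta$,

$$\Big\|\frac1q\sum_jF(z^j/2)-\frac m{2q}\bar F\Big\|\le5\,\theta(\varepsilon).\tag{A.3}$$

(iii) *Random merging.* For a nonempty set $\mathcal I\subseteq\{1,\dots,q\}$ let

$$v_{\mathcal I}:=\frac1{2|\mathcal I|}\sum_{j\in\mathcal I}z^j.$$

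This is the barycentre of the mixture giving weight $1/2$ to the origin and weight $1/(2|\mathcal I|)$ to each $z^j$, $j\in\mathcal I$. Comparing the two expressions in (10) for this mixture, we find

$$\frac12N(v_{\mathcal I})\le\frac1{4|\mathcal I|}\sum_{j\in\mathcal I}N(z^j)+\frac1{8|\mathcal I|^2}\sum_{i,j\in\mathcal I}D(z^i,z^j).$$

Let $\mathcal I$ be a uniformly random subset of size $k$. Two given distinct indices both belong to $\mathcal I$ with probability at most $k^2/q^2$. Also $\sum_{i,j}D(z^i,z^j)=2q^2\varepsilon_0$ by (10). Taking expectations therefore gives

$$\mathbb E\,N(v_{\mathcal I})\le\varepsilon_0\le\varepsilon.\tag{A.4}$$

Suppose that $k\le q/2$, and let $\mathcal J$ be a uniformly random subset of size $k$ of the complement of $\mathcal I$. Since $\sum_jz^j=0$,

$$\mathbb E[v_{\mathcal J}\mid\mathcal I]=-\frac k{q-k}\,v_{\mathcal I}.$$

By the symmetry between $\mathcal I$ and $\mathcal J$, and by (A.4),

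$$\mathbb E\,D(v_{\mathcal I},v_{\mathcal J})=2\Big(1+\frac k{q-k}\Big)\mathbb E\,N(v_{\mathcal I})\le4\varepsilon.$$

The midpoint of $v_{\mathcal I}$ and $v_{\mathcal J}$ is $v_{\mathcal I\cup\mathcal J}$, and $\mathcal I\cup\mathcal J$ is a uniformly random subset of size $2k$. Thus (12), the concavity of $\theta$ and (7) give

$$\|\mathbb E\,F(v_{\mathcal I})-\mathbb E\,F(v_{\mathcal I\cup\mathcal J})\|\le\theta(4\varepsilon)\le2\,\theta(\varepsilon).$$

Sum this over $k=1,2,4,\dots,q/2$. Since $v_{\{1,\dots,q\}}=0$, we obtain

$$\Big\|\frac1q\sum_jF(z^j/2)\Big\|\le2\ell\,\theta(\varepsilon).$$

Together with (A.3) and $q<4m$, this shows that $\|\bar F\|\le8(2\ell+5)\theta(\varepsilon)$. Finally, $\ell\le3+\log_2(n+1)$, so $8(2\ell+5)\le104\log_2(n+1)$. □
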